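# Efficient Bottleneck Optimization for Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bottleneck semi-bandit, a learner repeatedly selects a path, a matching or another feasible set of arms, and pays the largest of their independent random costs. Regret $\tilde O(\sqrt T)$ is statistically attainable. However, known learners either *assume* that the expected maximum can be minimized or *replace* it by the largest mean, which does not ensure sublinear regret. This work determines what efficient learners can achieve with a linear optimization oracle. We first study Gaussian costs. Accuracy $\epsilon$ takes $\exp(\Theta(\log^3(1/\epsilon)))$ oracle calls, and the optimal regret of an efficient learner is $T\exp(-\Theta(\log^{1/3}T))$. We then treat arbitrary bounded costs, where the answers are $\exp(\Theta(\epsilon^{-1/2}))$ and $\Theta(T/\log^2T)$. The lower bounds are unconditional. Under exponential-time hypotheses they extend to paths in explicit graphs, with a doubly logarithmic loss in the Gaussian exponent.

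## I. Introduction

Many decisions are judged by their worst component. A route is limited by its most congested link, and a round of synchronous training ends when the slowest client finishes. When the component costs are random and their distributions are unknown, choosing well is a combinatorial semi-bandit problem whose loss is an expected maximum.

Åkerblom, Hoseini and Haghir Chehreghani [2] studied this problem for paths with independent Gaussian edge costs. With $n$ edges and $T$ rounds, their Thompson sampling algorithm has Bayesian regret $O(n\sqrt{T\log T})$, provided that it minimizes an expected maximum in every round. They regard that step as intractable, but give no hardness proof. Their efficient variant minimizes the largest mean instead, and the resulting error per round is bounded only by $\sqrt{2\log n}$. To our knowledge, neither an efficient learner with sublinear regret nor a computational lower bound is known for their model.

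Deterministic bottlenecks are much better understood. For split federated learning, Wei and Chen [1] make the bottleneck values decision variables. Fixing these values decouples the clients, and a grid over them solves the remaining master problem. Two challenges arise when costs are random. First, the bottleneck is a distribution, so the master problem has infinite dimension. Second, a large grid does not by itself show that every algorithm must be slow.

These challenges lead to two questions:

- **Q1:** Can expected bottlenecks be learned with sublinear regret in polynomial time whenever linear optimization over the feasible sets is easy?
- **Q2:** What is the smallest regret that an efficient learner can guarantee?

Our contributions answer both.

- We extend the bottleneck projection of [1] to random costs. The threshold becomes a function, and fixing that function leaves a single linear problem.
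- For Gaussian costs, we construct a quasi-polynomial grid and prove that its size is optimal up to the constant in the exponent. Square-root regret is therefore possible in quasi-polynomial time. Polynomially many oracle calls cannot give regret $\mathrm{poly}(n)T^{1-\alpha}$ for any $\alpha>0$.
- For arbitrary bounded costs, we give a second pair of matching bounds.
- We transfer both lower bounds to paths in explicitly given acyclic graphs.

**Table I. Summary of results.**

| Costs | Oracle calls for accuracy $\epsilon$ | Optimal efficient regret |
|---|---|---|
| Gaussian | $\exp(\Theta(\log^3(1/\epsilon)))$ | $T\exp(-\Theta(\log^{1/3}T))$ |
| Arbitrary on $[0,1]$ | $\exp(\Theta(\epsilon^{-1/2}))$ | $\Theta(T/\log^2T)$ |

The table omits a factor $\sqrt{\log 2n}$ in the Gaussian call count and an additive term of at most $\tilde O(n\sqrt T)$ in the regret. Both are negligible on the hard instances.

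Section II discusses earlier work, and Section III gives the model. Section IV develops the projection and a general lower-bound argument. Sections V and VI apply them to Gaussian and bounded costs. Section VII derives the regret bounds, and Section VIII closes with the remaining questions.

## II. Related Work

**Learning with bottleneck objectives.** Chen et al. [3] learn general monotone objectives from semi-bandit feedback, given an offline solver for the objective itself. Zhuo and Nagarajan [4] obtain near-optimal bounds for monotone stochastic problems, with regret measured against an approximation benchmark. Harada et al. [5] drop monotonicity and leave open which further problems can be learned efficiently. Du et al. [6] study pure exploration for the bottleneck of the means. In distributed training, Maranjyan et al. [7] and Begunov et al. [8] also optimize the largest mean, and lose a multiplicative factor in the true completion time.

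These studies explain how to explore, and our learner uses the optimistic rule of [3]. However, they do not determine how much computation is needed to minimize the expected maximum.

**Optimizing stochastic bottlenecks.** Approximation schemes are known for *maximizing* an expected maximum or top-$k$ sum [3], [9]–[11]. In particular, Segev and Singla [9] guess the distribution of the optimal maximum and match it by solving a multidimensional covering problem. For minimization, Ibrahimpur and Swamy [12] give constant-factor approximations for expected norms of spanning trees. Our setting requires vanishing error over an arbitrary family that is accessible only through linear optimization.

Several of our tools have classical sources. Threshold methods go back at least to Edmonds and Fulkerson [13]. Enumerating linear objectives is standard in low-rank concave minimization [14], and the partition in Section VI follows Birman and Solomjak [15]. Labels are placed on a circle as in hardness proofs for norm maximization [16]. Routing constraints with logarithmic overhead is familiar from work such as [17]. The main new ingredients are the projection for expected maxima and the two Gaussian estimates in Lemmas 1 and 2, which together fix the exponent three.

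## III. System Model

### A. Arms and Costs

There are $n$ arms and a family $\mathcal A$ of nonempty subsets of $[n]$. Arm $i$ has cost $X_i$ with distribution function $F_i$, and the costs are independent. Put $\Lambda_i=-\ln F_i$ and $F_S=\prod_{i\in S}F_i$. The expected cost of $S$ is
$$f(S)=\mathbb E\max_{i\in S}X_i=\int_{\mathbb R}\big(\mathbf 1\{t\ge0\}-F_S(t)\big)\,dt .$$
We consider two models.

1. **Gaussian costs.** $X_i\sim\mathcal N(\mu_i,\sigma_i^2)$, with known $\sigma_i\in(0,1]$ as in [2]. We assume $|\mu_i|\le1$.
2. **Bounded costs.** $X_i$ has an arbitrary distribution on $[0,1]$. When such a distribution is an input, it is given as a finite list of values and probabilities.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$. We will use
$$Q(u+v)\le Q(u)e^{-v^2/2},\qquad u,v\ge0.\tag{1}$$

### B. Feedback and Computation

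In round $\tau=1,\dots,T$, the learner selects $S_\tau\in\mathcal A$ and observes a fresh cost from each arm in $S_\tau$. With $f^*=\min_{S\in\mathcal A}f(S)$, its regret is
$$R_T=\mathbb E\sum_{\tau=1}^T\big(f(S_\tau)-f^*\big).$$

The family is accessed through a *linear oracle*. Given nonnegative weights $w$, the oracle returns a minimizer of $\sum_{i\in S}w_i$ over $\mathcal A$. For paths, this is Dijkstra's algorithm. Our efficient learners use $\mathrm{poly}(n,T)$ time and calls. Our unconditional lower bounds restrict only the number of calls.

## IV. Problem Formulation

We begin with known distributions and the problem
$$\textbf{P1}:\quad\min_{S\in\mathcal A}f(S).$$
A feasible set is *$\epsilon$-optimal* if $f(S)\le f^*+\epsilon$. Throughout, $0<\epsilon\le1/2$.

### A. Problem Transformation

A *profile* is a measurable function $g:\mathbb R\to[0,1]$ that equals $0$ for all sufficiently small $t$ and $1$ for all sufficiently large $t$. Define
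$$H(g)=\int\big(\mathbf 1\{t\ge0\}-g+g\ln g\big)dt,\qquad w_i(g)=\int\min\{g\Lambda_i,1\}\,dt,$$
$$\mathrm{err}(g,S)=\int\frac{(g-F_S)^2}{F_S}\,dt,$$
with the conventions $0\cdot\infty=0/0=0$. The master problem is
$$\textbf{P2}:\quad\inf_g\Big\{H(g)+\min_{S\in\mathcal A}\sum_{i\in S}w_i(g)\Big\}.$$

For deterministic costs and $g=\mathbf 1\{t\ge T_1\}$, we have $H(g)=T_1$, and $w_i(g)$ vanishes exactly when $X_i\le T_1$. Thus **P2** extends the threshold formulation of [1]. For any fixed profile, the inner problem is one oracle call.

A finite set of profiles is an *$\epsilon$-grid* if, for every nonempty $S$, it contains a $g$ with $\mathrm{err}(g,S)\le\epsilon$.

> **Algorithm 1: Profile Sweep**
> **Input:** the distributions, $\epsilon$, and an $\epsilon/2$-grid $\mathcal G$.
> 1. For each $g\in\mathcal G$, compute $H(g)$ and nonnegative approximations of all $w_i(g)$, each to within $\epsilon/(4n+4)$.
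> 2. For each $g$, call the oracle on these weights to obtain $S_g$.
> 3. Return the $S_g$ with the smallest computed value of $H(g)+\sum_{i\in S_g}w_i(g)$.

**Theorem 1 (Bottleneck Projection).** *For every profile $g$ and nonempty set $S$,*
$$f(S)\le H(g)+\sum_{i\in S}w_i(g)\le f(S)+\mathrm{err}(g,S).\tag{2}$$
*Consequently, Algorithm 1 returns an $\epsilon$-optimal set using $|\mathcal G|$ calls.*

*Proof.* Write $F=F_S$. The middle expression in (2), minus $f(S)$, is the integral of
$$E=F-g+g\ln g+\sum_{i\in S}\min\{g\Lambda_i,1\}.$$
If one of the minima equals $1$, then $E\ge1-g+g\ln g\ge0$. Otherwise $E=g\ln(g/F)-g+F\ge0$. In both cases, $\ln x\le x-1$ gives
$$E\le g\ln(g/F)-g+F\le(g-F)^2/F .$$
This proves (2).

The computed value of any pair $(g,S)$ is within $\epsilon/4$ of its true value. For an optimal set and its grid profile, the computed value is at most $f^*+3\epsilon/4$. The returned pair has no larger computed value, so (2) bounds its cost by $f^*+\epsilon$. ∎

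### B. Agreement Instances

Both lower bounds use the same structure. An *agreement instance* has $d$ links and $N\ge2$ labels. Each link has two ends, and each triple (link, end, label) has its own bundle of arms.

A *configuration* assigns labels $(a_j,b_j)$ to the ends of every link $j$. We identify it with the union of the $2d$ chosen bundles, possibly together with one arm common to all configurations. Link $j$ *disagrees* if $a_j\ne b_j$. The instance has *gap* $\gamma$ if every configuration with at least $d/4$ disagreements costs at least $\gamma$ more than every configuration with none.

**Theorem 2 (Hidden Agreement).** *Fix an agreement instance with gap $\gamma$. Consider a randomized algorithm that knows the distributions, may sample the arms, selects only feasible sets, and makes at most $\frac12N^{d/7}$ oracle calls. For some family and some valid oracle, with probability at least $1/2$, every set it selects has cost at least $f^*+\gamma$.*

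*Proof.* Let $\mathcal A_0$ consist of the configurations with at least $d/4$ disagreements. Draw $a$ uniformly from $[N]^d$, and let $S_a$ give label $a_j$ to both ends of link $j$. Use the family $\mathcal A_0\cup\{S_a\}$. The oracle answers as it would on $\mathcal A_0$, unless $S_a$ has strictly smaller weight.

Fix a weight vector. A label $x$ *locks* link $j$ if $(x,x)$ is strictly lighter than every disagreeing pair on that link. In that case $x$ is the unique lightest label at the second end, so at most one label locks each link. Let $Z$ count the links $j$ locked by $a_j$.

If $Z\le3d/4$, replace the pair on each unlocked link by its lightest disagreeing pair. The result lies in $\mathcal A_0$ and is no heavier than $S_a$. Hence the oracle returns $S_a$ with probability at most
$$\Pr(Z>3d/4)\le N^{-3d/4}\,\mathbb E N^Z\le\Big(\frac{2-1/N}{N^{3/4}}\Big)^d\le N^{-d/7}.$$
The last step uses $2-1/N\le N^{0.6}$ for integers $N\ge2$.

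Now run the algorithm on $\mathcal A_0$ with the same coins and samples. That run is independent of $a$. By a union bound over its calls, the two runs coincide with probability at least $1/2$. On this event every selected set lies in $\mathcal A_0$. Averaging yields a fixed $a$ with the same property. ∎

## V. Gaussian Case: Quasi-Polynomial Optimization

The exponent three has the following source. The distribution of a Gaussian maximum can vary on $\log(1/\epsilon)$ scales. Each scale carries $\log(1/\epsilon)$ parameters, and each parameter needs $\log(1/\epsilon)$ bits. We show that this count is both sufficient and necessary.

### A. Solution Approach

The function $F_S$ extends to an entire function. The following bound on it is independent of the number of arms and of their variances.

**Lemma 1 (Sector Bound).** *For every real $a$ and every complex $z$ with $|\mathrm{Im}\,z|\le(\mathrm{Re}\,z-a)/2$, we have $|F_S(z)|\le1/F_S(a)$.*

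*Proof.* Both sides are products over the arms, so it suffices to treat one arm. Write $u=(a-\mu_i)/\sigma_i$ and $z=a+\sigma_i(v+\mathrm iy)$, where $|y|\le v/2$. Integrating $\varphi$ along a horizontal ray gives $|Q(x+\mathrm iy)|\le e^{y^2/2}Q(x)$ for real $x$. Therefore
$$|F_i(z)|\le1+e^{v^2/8}Q(u+v).$$

If $u\ge0$, then (1) bounds the right side by $1+Q(u)\le1/\Phi(u)$.

If $u<0$, put $s=\max\{u+v,0\}$. Then $Q(u+v)\le e^{-s^2/2}$ and $v^2\le2u^2+2s^2$. The right side is at most $1+e^{u^2/4}\le2e^{u^2/2}\le1/\Phi(u)$. ∎

**Theorem 3 (Gaussian Upper Bound).** *For Gaussian costs, an $\epsilon$-optimal set can be found with $\sqrt{\ln 2n}\,\exp(O(\log^3(1/\epsilon)))$ oracle calls. The work per call is polynomial in the input length and $1/\epsilon$.*

*Proof.* Fix $S$ and write $F=F_S$. Let $\delta=2^{-L}$ for an integer $L\ge1$. Define $a_0$ and $z_0$ by $F(a_0)=Q(z_0)=\delta$, so that $0\le z_0\le\sqrt{2L}$.

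*1) Tails.* The maximum is a $1$-Lipschitz function of independent standard normals. The Gaussian isoperimetric inequality [18] therefore gives $\Phi^{-1}(F(t+r))\ge\Phi^{-1}(F(t))+r$ for $r\ge0$. Together with (1), this yields
$$F(a_0-r)\le\delta e^{-r^2/2},\qquad1-F(a_0+2z_0+r)\le\delta e^{-r^2/2}.\tag{3}$$
Considering one arm shows that $a_0\ge-1-z_0$. A union bound shows that $a_0\le1+\sqrt{2\ln n}$. Round $a_0$ up to a multiple $a$ of $\delta$.

*2) Cells.* Put $r_s=\delta(3/2)^s$, and let $J=O(L)$ be the first index with $r_J\ge2\sqrt{2L}$. For $0\le s<J$, consider the cell $[a+r_s,a+r_{s+1})$ with center $c_s=a+5r_s/4$.

The distance from $c_s$ to the boundary of the sector in Lemma 1 is $\sqrt5r_s/4>r_s/2$. Hence $|F|\le1/\delta$ on the disc of radius $r_s/2$ about $c_s$. Expand $F$ in powers of $y=2(t-c_s)/r_s$. By Cauchy's estimate, every coefficient lies in $[-1/\delta,1/\delta]$.

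On the cell, $|y|\le1/2$. Truncating after degree $2L$ changes the value by at most $\delta$. Rounding each coefficient to the nearest multiple of $\delta$ changes it by at most another $\delta$.

*3) The profile.* On each cell, let $g$ be this polynomial clipped to $[\delta,1]$. Set $g=0$ to the left of the cells and $g=1$ to their right.

On the cells $F\ge\delta$, so $(g-F)^2/F\le4\delta$. Their total length is at most $3\sqrt{2L}$. To their left the integrand is $F$, which contributes at most $4\delta$ by (3). To their right $F\ge1/2$, so the integrand is at most $1-F$ and contributes at most $2\delta$. Thus
$$\mathrm{err}(g,S)\le(6+12\sqrt{2L})\,2^{-L},$$
which is at most $\epsilon/2$ for some $L=O(\log(1/\epsilon))$.

*4) Complexity.* There are $\sqrt{\ln2n}\,2^{O(L)}$ choices of $a$. The coefficients have at most $(2\cdot4^L+1)^{(2L+1)J}=2^{O(L^3)}$ choices. Enumerating them gives an $\epsilon/2$-grid, and Theorem 1 applies.

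Each profile has $O(L^2)$ monotone pieces, and its nonzero values are at least $\delta$. We may therefore replace $\Lambda_i$ by $\min\{\Lambda_i,1/\delta\}$ without changing $w_i(g)$. All integrands then have total variation $2^{O(L)}$ and are negligible outside an interval of length $O(\sqrt{\log(n/\epsilon)})$. Riemann sums evaluate them in polynomial time. ∎

### B. Matching Lower Bound

We first find about $L^2$ Gaussian tails that remain linearly independent at precision $2^{-O(L)}$.

**Lemma 2 (Independence of Gaussian Tails).** *Let $L$ be sufficiently large, $2\le u\le L$ and $m\le3L^2$. For $t\ge0$, put $\chi(t)=Q(u+ut)/Q(u)$ and $\chi_p(t)=\chi(e^{p/L}t)$. Then every $c\in\mathbb R^m$ satisfies*
$$\Big\|\sum_{p=1}^mc_p\chi_p\Big\|_{L^2(0,\infty)}\ge e^{-7L}\|c\|_2 .$$

*Proof.* *1) A comparison inequality.* For $\mathrm{Re}\,\lambda>0$, define
$$G_\lambda(x)=\frac1{\Gamma(\lambda)}\int_0^\infty t^{\lambda-1}e^{-xt-t^2/2}\,dt .$$
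Integration by parts gives $G_\lambda''-xG_\lambda'=\lambda G_\lambda$. Also $G_\lambda'=-\lambda G_{\lambda+1}$. By dominated convergence, $x^\lambda G_\lambda(x)\to1$ as $x\to\infty$.

Let $\lambda=\alpha+\mathrm i\omega$, $U=G_\lambda/G_\alpha$ and $P=e^{-x^2/2}G_\alpha^2$. The differential equation gives $(PU')'=\mathrm i\omega PU$, and hence
$$\big(P\,(|U|^2)'\big)'=2P|U'|^2\ge0 .$$
As $x\to\infty$, we have $P(|U|^2)'\to0$ and $|U|\to1$. So $|U|$ is nonincreasing with limit $1$, which proves
$$|G_{\alpha+\mathrm i\omega}(x)|\ge G_\alpha(x).\tag{4}$$

*2) The Mellin transform.* Integration by parts gives
$$\mathcal M(s)=\int_0^\infty t^{s-1}\chi(t)\,dt=\frac{\varphi(u)}{Q(u)}\,u^{-s}\,\Gamma(s)\,G_{s+1}(u).$$
By (4) and the identity $|\Gamma(\frac12+\mathrm i\omega)|^2=\pi/\cosh(\pi\omega)$,
$$|\mathcal M(\tfrac12+\mathrm i\omega)|^2\ge\mathcal M(\tfrac12)^2/\cosh(\pi\omega).$$
The Mills bound $\varphi(x)/Q(x)\le x+1/x$ shows that $\chi\ge e^{-2}$ on $[0,u^{-2}]$. Hence $\mathcal M(\frac12)\ge1/(4u)$.

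*3) Plancherel's identity.* The Mellin transform of $\chi_p$ is $e^{-ps/L}\mathcal M(s)$. Keeping only the frequencies $|\omega|\le\pi L$, we obtain
$$\begin{aligned}
\Big\|\sum_pc_p\chi_p\Big\|_{L^2}^2
&\ge\frac{e^{-\pi^2L}}{16u^2}\cdot\frac1{2\pi}\int_{-\pi L}^{\pi L}\Big|\sum_pc_pe^{-p/(2L)}e^{-\mathrm ip\omega/L}\Big|^2d\omega\\
&=\frac{Le^{-\pi^2L}}{16u^2}\sum_pc_p^2e^{-p/L}.
\end{aligned}$$
Since $p/L\le3L$ and $u\le L$, this is at least $e^{-14L}\|c\|_2^2$ for large $L$. ∎

**Theorem 4 (Gaussian Lower Bound).** *For every sufficiently large $L$, there is a Gaussian agreement instance with $d=L^2$, $N=2^L$ and $n=2^{O(L)}$, constructible in time $2^{O(L)}$. Every configuration with at least one disagreement costs at least $2^{-O(L)}$ more than every configuration with none.*

*Consequently, finding an $\epsilon$-optimal set with probability $2/3$ requires $\exp(\Omega(\log^3(1/\epsilon)))$ oracle calls, even with $n=\mathrm{poly}(1/\epsilon)$.*

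*Proof.* Set
$$m=2d+1,\qquad K=e^{8L},\qquad\eta=\frac1{16d^2KN^2},\qquad\gamma=\frac{\eta^2}{N^2}.$$
Let $u=\lceil\sqrt{2\ln(4dm/\gamma)}\rceil=\Theta(\sqrt L)$ and $q=Q(u)$. Then $4dmq\le\gamma$ and $1/q=2^{O(L)}$.

*1) Arm types.* The common arm has cost $0$ for now, so only thresholds $t\ge0$ matter. For $p\le m$, an arm of type $p$ has mean $-e^{-p/L}$ and standard deviation $e^{-p/L}/u$. Its distribution function on $[0,\infty)$ is $1-q\chi_p$.

Define $\psi_p$ by $q\psi_p=-\ln(1-q\chi_p)$. Then $0\le\psi_p-\chi_p\le q\chi_p^2$. By (1), $\chi_p\le1$ and $\int\chi_p\le1$. Therefore
$$\psi_p\le2,\qquad\int_0^\infty\psi_p\le2,\qquad\|\psi_p-\chi_p\|_{L^2}\le q .$$

Put $\Lambda_0=\frac1{2m}\sum_p\psi_p$, which takes values in $[0,1]$. We use the inner product $\langle x,y\rangle=\int_0^\infty e^{-\Lambda_0}xy\,dt$ and its norm. For large $L$, Lemma 2 gives
$$\Big\|\sum_pc_p\psi_p\Big\|\ge e^{-1/2}\Big(\frac{e^{-7L}}{\sqrt m}-q\Big)\|c\|_1\ge\frac{\|c\|_1}K.\tag{5}$$

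*2) Bundles.* By (5), the span of the $\psi_p$ has dimension $2d+1$. It therefore contains orthonormal functions $e_1,e_1',\dots,e_d,e_d'$ in the kernel of the functional $x\mapsto\int_0^\infty e^{-\Lambda_0}x\,dt$. For link $j$ and label $a$, write
$$v_{j,a}=\cos(2\pi a/N)\,e_j+\sin(2\pi a/N)\,e_j'=\sum_pc_p\psi_p .$$
By (5), $\|c\|_1\le K$, and so $|v_{j,a}|\le2K$.

At either end of link $j$, the bundle for label $a$ contains
$$\Big\lfloor\frac1q\Big(\frac1{4dm}+\eta c_p\Big)\Big\rfloor$$
arms of type $p$. This number is nonnegative because $\eta K\le1/(4dm)$. The total number of arms is $2^{O(L)}$.

*3) Cost of a configuration.* Let $S$ have labels $(a_j,b_j)$, and put $v=\sum_j(v_{j,a_j}+v_{j,b_j})$. Without the floors, $-\ln F_S$ would equal $\Lambda_0+\eta v\ge0$. The floors change this function by at most $2dq\sum_p\psi_p$. Since $1-e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, they change the cost by at most $4dmq\le\gamma$.

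We have $\|v\|^2\le4d$ and $|\eta v|\le4dK\eta\le1$. Apply the inequality $|1-e^{-x}-x+x^2/2|\le|x|^3$, valid for $|x|\le1$, with $x=\eta v$. Integrated against $e^{-\Lambda_0}$, the linear term vanishes by the choice of basis. The remainder is at most $16d^2K\eta^3=\gamma$. With $f_0=\int_0^\infty(1-e^{-\Lambda_0})dt$, it follows that
$$\Big|f(S)-f_0+\eta^2\sum_{j=1}^d\Big(1+\cos\frac{2\pi(a_j-b_j)}N\Big)\Big|\le2\gamma .$$
A disagreement lowers its cosine from $1$ by at least $8/N^2$. Any configuration with a disagreement therefore costs at least $8\gamma-4\gamma=4\gamma$ more than any configuration with none.

*4) Precision.* Giving the common arm standard deviation $\gamma/4$ changes each cost by at most $\gamma/4$. By (5), the Gram matrix of the $\psi_p$ has condition number $2^{O(L)}$. It thus suffices to compute this matrix, the linear functional and the arm parameters to accuracy $2^{-CL}$, for a large constant $C$. Quadrature and linear algebra do this in time $2^{O(L)}$ and leave a gap of at least $\gamma$.

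Finally, choose $L=\Theta(\log(1/\epsilon))$ with $\gamma>\epsilon$. Theorem 2 shows that more than $\frac12\,2^{L^3/7}$ calls are needed. ∎

## VI. Optimization with Arbitrary Bounded Costs

Without analyticity, the grid can use only the monotonicity of $F_S$. The error in (2) is quadratic, so about $\epsilon^{-1/2}$ thresholds still suffice.

### A. Grid Approximation of the Master Problem

**Theorem 5 (Upper Bound for Bounded Costs).** *For bounded costs, an $\epsilon$-optimal set can be found with $\exp(O(\epsilon^{-1/2}))$ oracle calls and polynomial work per call.*

*Proof.* Fix $F=F_S$ and an integer $k\ge1$. For $j=1,\dots,k$, let $t_j\in[0,1]$ be the first point at which $\sqrt F\ge j/k$. Let $k_I$ count the indices $j$ with $t_j\in I$.

Starting from $[0,1)$, halve a dyadic interval $I$ whenever $|I|k_I^2>1/k$. At depth $s$, at most $\min\{2^s,k^{3/2}2^{-s/2}\}$ intervals are halved. Summing over $s$ gives at most $6k$ halvings, and hence at most $7k$ leaves.

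Move each $t_j<1$ to the right endpoint of its leaf, and leave the others at $1$. Let $h(t)$ be the fraction of the resulting $k$ points that are at most $t$, and set $g=h^2$. Outside $[0,1)$ we have $g=F$. On a leaf $I$,
$$0\le\sqrt F-h\le(k_I+1)/k .$$
Since $g\le F$,
$$\mathrm{err}(g,S)\le4\int_0^1(\sqrt F-h)^2dt\le\frac8{k^2}\sum_I|I|(k_I^2+1)\le\frac{64}{k^2}.$$

The profile is determined by a binary tree with at most $7k$ leaves and by leaf counts that sum to at most $k$. There are $2^{O(k)}$ such descriptions, and they can be enumerated. Each profile is a step function, so the integrals in Algorithm 1 are finite sums. Take $k=\lceil\sqrt{128/\epsilon}\rceil$ and apply Theorem 1. ∎

### B. Matching Lower Bound

**Theorem 6 (Lower Bound for Bounded Costs).** *For every $d$, there is an agreement instance with bounded costs, $N=2$ and $n=4d$ in which the cost of a configuration is a constant plus $\kappa=\Theta(d^{-3})$ for each disagreement.*

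*Consequently, finding an $\epsilon$-optimal set with probability $2/3$ requires $\exp(\Omega(\epsilon^{-1/2}))$ oracle calls.*

*Proof.* Let $\rho=1-1/(16d)$. Starting at $0$, place $2d$ consecutive half-open cells, where cell $p$ has length $\rho^{4p}/(2d)$. They end at a point $x\le1$.

The labels are $\pm1$, and each bundle is a single arm. The arm for link $j$ and label $a$ has distribution function

- $\rho^4$ on the cells before cell $2j-1$;
- $\rho^{3+a}$ on cell $2j-1$;
- $\rho^{1-a}$ on cell $2j$;
- $1$ after cell $2j$.

This function is nondecreasing for both labels.

Put $s_j=a_j+b_j$. On cell $p=2j-1$ we have $F_S=\rho^{8d+2-4p+s_j}$. On cell $p=2j$ we have $F_S=\rho^{8d+2-4p-s_j}$. Hence
$$f(S)=x-\frac{\rho^{8d+2}}{2d}\sum_{j=1}^d\big(\rho^{s_j}+\rho^{-s_j}\big).$$
Agreement gives $s_j=\pm2$, and disagreement gives $s_j=0$. Each disagreement therefore adds $\kappa=\rho^{8d}(1-\rho^2)^2/(2d)=\Theta(d^{-3})$.

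The gap is $\kappa d/4=\Theta(d^{-2})$. Choose $d=\Theta(\epsilon^{-1/2})$ so that it exceeds $\epsilon$, and apply Theorem 2. ∎

## VII. Regret of Efficient Learners

### A. Learning with a Linear Oracle

We now return to unknown distributions. Let $\nu_i$ be the current number of observations of arm $i$, and let $r_i=\sqrt{2\ln(2nT^2)/\nu_i}$. Write $\hat\mu_i$ and $\hat F_i$ for the empirical mean and distribution function.

> **Algorithm 2: Optimistic Profile Sweep**
> **Input:** $T$ and $\epsilon$. In each round:
> 1. For Gaussian costs, give arm $i$ the mean $\hat\mu_i-r_i$, clipped to $[-1,1]$. Use $-1$ if the arm is unobserved.
> 2. For bounded costs, give arm $i$ the distribution function $\min\{1,\hat F_i+r_i\}$ on $[0,1]$. Use a point mass at $0$ if the arm is unobserved.
> 3. Run Algorithm 1 on these distributions with accuracy $\epsilon$, and select its output.

**Theorem 7 (Optimal Efficient Regret).** *With a suitable $\epsilon$, Algorithm 2 uses $\mathrm{poly}(n,T)$ time and calls. For an absolute constant $c>0$, it satisfies*
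$$R_T=O\Big(Te^{-c\ln^{1/3}T}+\sqrt{nT\ln(nT)}\Big)\quad\text{for Gaussian costs},$$
$$R_T=O\Big(T/\ln^2T+n\sqrt{T\ln(nT)}\Big)\quad\text{for bounded costs}.$$

*Conversely, for every learner that makes $\mathrm{poly}(n,T)$ calls, there is a constant $C$ such that the following hold for all large $T$, even if the learner is told the distributions:*

- *$R_T\ge Te^{-C\ln^{1/3}T}$ on some Gaussian instance with $n=T^{o(1)}$;*
- *$R_T\ge T/(C\ln^2T)$ on some bounded instance with $n=O(\ln T)$.*

*Proof.* *1) Upper bounds.* For Gaussian costs, use the Gaussian tail bound. For bounded costs, use the inequality $\Pr(\sup_t|\hat F_i-F_i|>r)\le2e^{-2\nu r^2}$ for $\nu$ samples [19]. A union bound over arms and sample counts shows that, with probability at least $1-1/T$, every estimate is always within $r_i$ of its target.

On this event, the optimistic cost $\tilde f$ satisfies $\tilde f\le f$. Hence
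$$f(S_\tau)-f^*\le\epsilon+f(S_\tau)-\tilde f(S_\tau).$$
At most $\min\{n,T\}$ rounds select an unobserved arm, and any round has regret $O(\sqrt{\ln2n})$. These rounds and the failure event are absorbed in the stated bounds.

In the other rounds, $f(S_\tau)-\tilde f(S_\tau)\le2\max_{i\in S_\tau}r_i$ for Gaussian costs. Charge each round to an arm attaining this maximum. That arm's count then increases, so Cauchy–Schwarz gives $\sum_\tau\max_{i\in S_\tau}\nu_i^{-1/2}\le2\sqrt{nT}$.

For bounded costs, telescoping the product $F_S$ gives $f(S_\tau)-\tilde f(S_\tau)\le2\sum_{i\in S_\tau}r_i$. Moreover, $\sum_\tau\sum_{i\in S_\tau}\nu_i^{-1/2}\le2n\sqrt T$. In both models, storing observations to precision $1/T$ adds $O(1)$ regret.

The regret is thus at most $\epsilon T$ plus the stated square-root terms. By Theorems 3 and 5, $\mathrm{poly}(n,T)$ time allows $\epsilon=O(e^{-c\ln^{1/3}T})$ and $\epsilon=O(1/\ln^2T)$, respectively.

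*2) Lower bounds.* Use Theorem 4 with $L=\lceil C'\ln^{1/3}T\rceil$, or Theorem 6 with $d=\lceil C'\ln T\rceil$. For a large constant $C'$, the quantity $\frac12N^{d/7}$ exceeds the learner's number of calls. Theorem 2 then bounds $R_T$ below by $T/2$ times the gap. ∎

**Complexity of square-root regret.** For Gaussian costs, taking $\epsilon=T^{-1/2}$ gives regret $O(\sqrt{nT\ln(nT)})$ in time $\mathrm{poly}(n)\exp(O(\ln^3T))$. Conversely, fix $\alpha>0$ and take $L$ to be a sufficiently small multiple of $\ln T$ in Theorem 4. Theorem 2 then shows that even regret $\mathrm{poly}(n)T^{1-\alpha}$ requires $\exp(\Omega(\ln^3T))$ calls.

### B. Paths in Explicit Graphs

The upper bounds apply directly to paths. For lower bounds on explicit graphs, we use two standard hypotheses.

The *randomized exponential-time hypothesis* (ETH) states that, for some $\beta>0$, no bounded-error algorithm decides 3-SAT with $M$ clauses in time $O(2^{\beta M})$ [20]. Its gap version, *Gap-ETH*, states the same for distinguishing satisfiable formulas from those in which every assignment violates at least $\beta M$ clauses [21].

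**Theorem 8 (Explicit Paths).** *Let $\mathcal A$ be the source–sink paths of a given acyclic multigraph with $n$ edges. For every learner with running time $\mathrm{poly}(n,T)$, there is a constant $C$ such that each of the following holds for infinitely many $T$:*

1. *under randomized ETH, $R_T\ge T\exp(-C(\ln T\ln\ln T)^{1/3})$ on some Gaussian instance with $n=T^{o(1)}$;*
2. *under randomized Gap-ETH, $R_T\ge T/(C\ln^2T)$ on some bounded instance with $n=O(\ln T)$.*

*Proof.* *1) From agreement instances to graphs.* Partition the link ends into *stages*, and give each stage a list of allowed labelings of its ends. Represent a stage by parallel paths, one for each allowed labeling. The edges of each path are fresh copies of the arms in the corresponding bundles. Connect the stages, and the common arm if there is one, in series. Each source–sink path now has the cost of the configuration that it specifies.

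*2) Gaussian costs.* Take a formula with $M$ clauses of three literals each. Let $L=\Theta((M\log M)^{1/3})$ be a multiple of $3$, with a sufficiently large implied constant. Repeat clauses until there are $DL$ literal occurrences, where $D=O(M/L)$ is a power of two.

Listed by clause, the occurrences form $D$ source blocks of size $L$. Listed by variable, they form $D$ target blocks of size $L$. The occurrences thus define an $L$-regular bipartite multigraph between the blocks. By König's theorem, it splits into $L$ perfect matchings.

A Beneš network [22] has $O(D\log D)$ switches, each with two inputs and two outputs, and can route every permutation of $D$ wires. Route each of the $L$ matchings through the network. Every wire segment then carries $L$ occurrences. Make it a link whose label in $\{0,1\}^L$ records the values of their variables. The stages are as follows.

- A source block allows the labels that satisfy all its clauses.
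- A switch allows the labelings that pass each value along its route.
- A target block allows the labels that give equal values to occurrences of the same variable. An extra link passes the value of its last occurrence to the next target block. That block checks it against its own first occurrence if the two share a variable.

There are $O(D\log D)\le L^2$ links. Pad to exactly $L^2$ with links whose two labels are fixed and equal, and apply Theorem 4. Each stage has $2^{O(L)}$ allowed labelings, so the graph is built in time $2^{O(L)}=2^{o(M)}$.

A path without disagreement exists exactly when the formula is satisfiable. Call such a path *good*. If the formula is satisfiable, every other path has cost at least $f^*+\gamma$, where $\gamma=2^{-O(L)}$.

*3) Bounded costs.* Use one stage for each variable and one for each clause, with a binary link for each occurrence. A variable stage allows the two constant labelings. A clause stage allows its satisfying labelings. Apply Theorem 6. The graph has $O(M)$ edges.

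Call a path *good* if it has fewer than $\beta M$ disagreements. A good path gives an assignment that violates fewer than $\beta M$ clauses. If the formula is satisfiable, every other path has cost at least $f^*+\gamma$, where $\gamma=\Omega(M^{-2})$.

*4) Running the learner.* Set $T=\lceil2^{\beta'M}\rceil$. Simulate the learner, sampling its feedback to total variation error at most $1/20$, and accept if it ever selects a good path. For a small constant $\beta'>0$, this takes time $o(2^{\beta M})$. A no-instance is never accepted.

If the formula is satisfiable and $R_T\le\gamma T/4$, Markov's inequality shows that we accept with probability at least $3/4-1/20>2/3$. The relevant hypothesis therefore forces $R_T>\gamma T/4$ on some formula for infinitely many $M$. Substituting $M=\Theta(\ln T)$ proves both claims. ∎

## VIII. Conclusion

We extended bottleneck projection from deterministic thresholds to threshold profiles, which reduces the minimization of an expected maximum to linear optimization. For both Gaussian and bounded costs, the resulting grids have optimal size up to the constant in the exponent. They give polynomial-time learners with sublinear regret, and they determine the best regret available with polynomially many oracle calls.

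Two finer questions remain. The Gaussian lower bound uses unequal variances, as the model of [2] permits, and we have not determined the exponent for equal variances. For explicit Gaussian graphs, our upper and lower regret bounds differ by a factor of order $(\ln\ln T)^{1/3}$ in the exponent.
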